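# Triangle inequalities for the contraction coefficients of triangular discriminations and information divergence

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Two distributions $P$ and $Q$ over a finite alphabet define a channel with two input letters. The factor by which this channel contracts variational distance is itself a metric in $(P,Q)$. We ask how much of this remains true for the factor $\eta_s(P,Q)$ by which it contracts the triangular discrimination with exponent $s$. For $s>1$ and at least two output letters, $\eta_s^{\kappa}$ is shown to be a metric precisely when $0<\kappa\le\min(1/s,\,1-1/s)$. The coefficient $\eta_2$ is the strong data processing constant for information divergence. We prove that even $\arcsin\sqrt{\eta_2}$ is a metric and that, over three or more letters, its triangle inequalities describe exactly the possible constants of a triple of distributions. Sharp perturbation and chaining bounds for the strong data processing constant of a finite channel follow.**

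*Keywords*— **Triangular discrimination, information divergence, contraction coefficient, strong data processing inequality, metric.**

## I. Introduction

Topsøe [14] related information divergence $D$ and capacitory discrimination $C$ to the triangular discriminations

$$\Delta^{(s)}(P,Q)=\sum_i\frac{|p_i-q_i|^s}{(p_i+q_i)^{s-1}}.\tag{1}$$

The exponents $s=1$, $s=2$ and $s=2\nu$ give variational distance $V$, triangular discrimination $\Delta$ and his measures $\Delta_\nu$. Two further themes appear in that paper: the channel with the two rows $P$ and $Q$, and the fact that $(\Delta^{(s)})^{1/s}$ is a metric [9].

Here we combine these themes. Let $\eta_s(P,Q)$ be the best factor by which the channel contracts $\Delta^{(s)}$. Then $\eta_s^{1/s}$ is the Lipschitz constant of the channel for the metric just mentioned. *Is this Lipschitz constant again a distance between $P$ and $Q$?*

For $s=1$ it is, since $\eta_1=\frac12V$. We shall see that the answer is no for $1<s<2$ and yes for $s\ge2$, hence yes for all the $\Delta_\nu$ with $\nu=1,2,\dots$. More precisely, for $s>1$ and an alphabet with at least two letters,

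$$\eta_s^{\kappa}\ \text{ is a metric}\iff 0<\kappa\le\min\Big(\frac1s,\ 1-\frac1s\Big).$$

The borderline coefficient $\eta=\eta_2$ is also the contraction coefficient of $D$ and of $C$. For it we obtain the stronger inequality

$$\arcsin\sqrt{\eta(P,Q)}\le\arcsin\sqrt{\eta(P,R)}+\arcsin\sqrt{\eta(R,Q)}.$$

Over three or more letters, this inequality and its permutations are the only restrictions on the three coefficients in $[0,1]$. The known comparison of $\eta$ with Hellinger distance [12], [13] gives a bound on $\eta(P,Q)$ which is asymptotically twice as large when the coefficients are small. Earlier work is discussed in Section VI.

## II. Definitions and auxiliary results

The output alphabet has $n\ge2$ letters. Vectors $P,Q,R\in\mathbb R_+^n$ have coordinates $p_i,q_i,r_i$, and they are called *distributions* when the coordinates sum to 1. Formula (1) is used on all of $\mathbb R^n_+$, with $0/0=0$. From now on $s>1$, and we write

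$$k=s-1,\qquad \bar t=1-t.$$

A channel $W$ has a finite input alphabet with at least two letters, and its rows are denoted $W_x$. Its *contraction coefficient* for $\Delta^{(s)}$ is

$$\eta_s(W)=\sup_{\Pi\ne\Pi'}\frac{\Delta^{(s)}(\Pi W,\Pi'W)}{\Delta^{(s)}(\Pi,\Pi')},$$

where $\Pi,\Pi'$ are input distributions. Coefficients for other $f$-divergences are defined in the same way, using pairs with a finite denominator. We write $\eta_s(P,Q)$ when $W$ has the two rows $P$ and $Q$.

Ordentlich and Polyanskiy [12, Theorem 2] proved that, for any $f$-divergence, the supremum may be restricted to pairs supported by a common set of two letters. Thus

$$\eta_s(W)=\max_{x,y}\eta_s(W_x,W_y).\tag{2}$$

We need this result only when passing to channels with more than two inputs.

Take inputs $(u,\bar u)\neq(v,\bar v)$ and put $\alpha=\frac12(u+v)$, $\beta=1-\alpha$. The factor $|u-v|^s$ cancels in the ratio, which leaves

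$$\eta_s(P,Q)=\sup_{0<\alpha<1}\ \frac{(\alpha\beta)^k}{\alpha^k+\beta^k}\sum_i\frac{|p_i-q_i|^s}{(\alpha p_i+\beta q_i)^k}.\tag{3}$$

It is convenient to write $\alpha=b/(a+b)$ and $\beta=a/(a+b)$ with $a,b>0$, and to introduce

$$L_{a,b}(p,q)=(a+b)\Big(\frac pa+\frac qb\Big),\qquad g_{a,b}(p,q)=\frac{|p-q|^s}{L_{a,b}(p,q)^k},$$

$$G_{a,b}(P,Q)=\sum_i g_{a,b}(p_i,q_i),\qquad K(a,b)=\frac{a^k+b^k}{(a+b)^k}=\alpha^k+\beta^k.$$

Then (3) becomes

$$\eta_s(P,Q)=\sup_{a,b>0}\frac{G_{a,b}(P,Q)}{K(a,b)}.\tag{4}$$

We take (4) as the definition of $\eta_s$ on $\mathbb R^n_+$.

The quotient $|p-q|/L_{a,b}(p,q)$ is at most $\beta$ when $p>q$ and at most $\alpha$ when $p<q$. Hence $g_{a,b}$ is continuous on $\mathbb R_+^2$ and $\eta_s$ is finite. Clearly $\eta_s$ is symmetric and vanishes exactly when $P=Q$. For distributions,

$$\sum_{i:\,p_i=0}q_i\ \le\ \eta_s(P,Q)\ \le\ \tfrac12V(P,Q).\tag{5}$$

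The lower bound is obtained by letting $\beta\to0$. The upper bound, a case of a general result in [5], holds because the estimate of the quotient gives $G_{a,b}\le\frac12V\cdot(\alpha^k+\beta^k)$.

Now let $s=2$, so that $K=1$, and write $\eta=\eta_2$. The sum $J(\alpha)$ in (3) is then minus the second derivative of the entropy of $\alpha P+\beta Q$. Recall that $C(P,Q)=D(P\|M)+D(Q\|M)$ with $M=\frac12(P+Q)$. By Taylor's formula, the value of $D$ or $C$ at two output distributions is the integral of $J$ against a non-negative kernel carried by the interval between the two input parameters. The value at the inputs is the same integral with $1/(\alpha\beta)$ in place of $J$. So $D$ and $C$ both have contraction coefficient $\sup\alpha\beta J(\alpha)=\eta$, and the two-letter reduction extends this to all finite channels. This is well known, cf. [1], [4], [13].

For $s=2$ we also have

$$g_{a,b}(p,q)=\beta p+\alpha q-\frac{pq}{\alpha p+\beta q}.\tag{6}$$

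For distributions we define the *contraction angle* $\theta(P,Q)=\arcsin\sqrt{\eta(P,Q)}\in[0,\frac\pi2]$. By (6),

$$\cos^2\theta(P,Q)=\inf_{0<\alpha<1}Z_\alpha(P,Q),\qquad Z_\alpha(P,Q)=\sum_i\frac{p_iq_i}{\alpha p_i+\beta q_i}.\tag{7}$$

Two special cases will be used. If $p_iq_i=0$ for all $i\ne j$, then (7) gives

$$\cos^2\theta(P,Q)=\min(p_j,q_j).\tag{8}$$

If $P=(p,\bar p)\ne Q=(q,\bar q)$, the expression in (3) is $(p\bar q-q\bar p)^2$ divided by $\frac\alpha\beta p\bar p+\frac\beta\alpha q\bar q+p\bar q+q\bar p$. Its supremum is $(\sqrt{p\bar q}-\sqrt{q\bar p})^2$. With $B_\varphi=(\cos^2\varphi,\sin^2\varphi)$, this known formula reads

$$\theta(B_\varphi,B_\psi)=|\varphi-\psi|,\qquad 0\le\varphi,\psi\le\tfrac\pi2.\tag{9}$$

## III. Three-point inequalities for triangular discriminations

For $0<\tau<1$ put

$$\Phi_\tau(P,Q)=\frac1\tau\,\Delta(P,Q)+\tau\sum_i(p_i+q_i).$$

All our triangle inequalities rest on the following result.

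**Theorem 1:** Let $0<\sigma,\tau<1$ and $\omega=(\sigma+\tau)/(1+\sigma\tau)$. For all $P,Q,R\in\mathbb R_+^n$,

$$\Phi_\omega(P,Q)\le\Phi_\sigma(P,R)+\Phi_\tau(R,Q).\tag{10}$$

*Proof:* It suffices to treat one coordinate, with entries $x,y,z$ for $P,Q,R$. By continuity and symmetry we may assume that these are positive and that $x\le y$. Put

$$z^*=\frac{\tau x+\sigma y}{\sigma+\tau}.$$

Since $(x+z)^2\ge4xz$,

$$\frac{\partial}{\partial z}\frac{(x-z)^2}{x+z}=1-\frac{4x^2}{(x+z)^2}\ge\frac{z-x}{z},$$

and the same holds with $y$ in place of $x$. The $z$-derivative of the right hand side of (10) is therefore at least $\frac{z-x}{\sigma z}+\frac{z-y}{\tau z}$, which is non-negative for $z\ge z^*$. So we may assume $z\le z^*$. Then

$$z\le y\quad\text{and}\quad\tau(z-x)\le\sigma(y-z).\tag{11}$$

Introduce

$$\ell=(1-\omega)y-(1+\omega)x,\quad \ell_1=(1-\sigma)z-(1+\sigma)x,\quad \ell_2=(1-\tau)y-(1+\tau)z.$$

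Subtracting $2(y-x)=2(z-x)+2(y-z)$ from both sides turns (10) into

$$\frac{\ell^2}{\omega(x+y)}\le\frac{\ell_1^2}{\sigma(x+z)}+\frac{\ell_2^2}{\tau(z+y)}.\tag{12}$$

Denote the right hand side by $S$. We have $(1+\sigma\tau)\ell=(1+\tau)\ell_1+(1-\sigma)\ell_2$. With $w_1=\sigma(1+\tau)^2$ and $w_2=\tau(1-\sigma)^2$, the Cauchy–Schwarz inequality gives

$$(1+\sigma\tau)^2\ell^2\le S\cdot\big(w_1(x+z)+w_2(z+y)\big).$$

By (11), $w_2(z-x)\le w_1(y-z)$. Hence the last factor is at most $(w_1+w_2)(x+y)$. Since $w_1+w_2=\omega(1+\sigma\tau)^2$, (12) follows. ∎

Letting $\sigma,\tau\to0$ in a fixed ratio and optimizing that ratio, one recovers the triangle inequality for $\sqrt\Delta$. For general $\sigma$ and $\tau$, Theorem 1 lets us compare three channels at three different input distributions, and this can be done for every exponent.

**Theorem 2:** Let $s>1$ and $\gamma=\max(1,s-1)$. Let $a,b>0$, $0<t<1$ and $c=\bar ta+tb$. For all $P,Q,R\in\mathbb R_+^n$,

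$$G_{a,b}(P,Q)\le t^{-\gamma}\,G_{a,c}(P,R)+\bar t^{\,-\gamma}\,G_{c,b}(R,Q).\tag{13}$$

*Proof:* Again we consider one coordinate, with positive entries $p,q,r$. The statement is unchanged when $(a,p,t)$ and $(b,q,\bar t)$ are interchanged.

*The case $s=2$.* By symmetry and continuity we may assume $a<c<b$. Write $p=ax$, $q=by$, $r=cz$ and

$$\sigma=\frac{c-a}{c+a},\qquad\tau=\frac{b-c}{b+c},\qquad\omega=\frac{b-a}{b+a}=\frac{\sigma+\tau}{1+\sigma\tau}.$$

From $by-ax=\frac12(a+b)\big(y-x+\omega(x+y)\big)$ we get

$$\frac{g_{a,b}(p,q)}{b-a}=\tfrac14\Phi_\omega(x,y)+\tfrac12(y-x).$$

The corresponding identities hold for the other two pairs, so Theorem 1 gives

$$\frac{g_{a,b}(p,q)}{b-a}\le\frac{g_{a,c}(p,r)}{c-a}+\frac{g_{c,b}(r,q)}{b-c}.$$

This is (13), as $c-a=t(b-a)$ and $b-c=\bar t(b-a)$.

*A reduction for general $s$.* We may assume $p\ne q$. The function $|u|^s/v^{s-1}$ is jointly convex for $v>0$. Thus $g_{a,c}(p,r)$ and $g_{c,b}(r,q)$ are non-negative convex functions of $r$ which vanish at $p$ and $q$, respectively. If $r$ lies outside the interval between $p$ and $q$, moving it to the nearest endpoint increases neither function. So let $r=\bar\mu p+\mu q$ with $0\le\mu\le1$, and put

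$$u_1=\mu\,\frac{L_{a,b}(p,q)}{L_{a,c}(p,r)},\qquad u_2=\bar\mu\,\frac{L_{a,b}(p,q)}{L_{c,b}(r,q)}.$$

These numbers do not depend on $s$. After division by $g_{a,b}(p,q)$, the claim reads

$$\mu\,t^{-\gamma}u_1^k+\bar\mu\,\bar t^{\,-\gamma}u_2^k\ge1.\tag{14}$$

The case already proved says that

$$\frac\mu t\,u_1+\frac{\bar\mu}{\bar t}\,u_2\ge1.\tag{15}$$

*The case $s>2$.* Here $\gamma=k>1$, and (14) follows from (15) by Jensen's inequality with weights $\mu,\bar\mu$.

*The case $1<s<2$.* Here $\gamma=1$ and $u^k\ge\min(1,u)$. It is therefore enough to show that (15) remains true when one or both of $u_1,u_2$ are replaced by 1. This is obvious when both are replaced. By symmetry it remains to prove $\mu/t+\bar\mu u_2/\bar t\ge1$, and we may assume $\mu<t$. The inequality is then

$$\Big(1-\frac\mu t\Big)\,\bar t\,(c+b)\Big(\frac{\bar\mu p+\mu q}{c}+\frac qb\Big)\le\bar\mu^2(a+b)\Big(\frac pa+\frac qb\Big).$$

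We compare coefficients. For the coefficient of $p$, use $1-\mu/t\le\bar\mu$ and $\bar t(1+b/c)\le1+b/a$. The latter holds because $c\ge\bar ta$.

For the coefficient of $q$, use $b/c\le1/t$ and $\bar t(c+b)\le(1-t^2)(a+b)$. They give

$$\Big(1-\frac\mu t\Big)\,\bar t\,(c+b)\Big(1+\frac{\mu b}{c}\Big)\le\Big(1-\frac{\mu^2}{t^2}\Big)(1-t^2)(a+b)\le\bar\mu^2(a+b),$$

since $(1-\mu^2/t^2)(1-t^2)=\bar\mu^2-(t-\mu/t)^2$. ∎

## IV. A connection between contraction coefficients and metrics

We can now answer the question of the introduction. Put

$$\kappa_s=\min\Big(\frac1s,\ 1-\frac1s\Big).$$

**Theorem 3:** Let $s>1$, $n\ge2$ and $\kappa>0$. Then $\eta_s^{\kappa}$ is a metric on the distributions over $n$ letters if and only if $\kappa\le\kappa_s$. For these $\kappa$ it is a metric on all of $\mathbb R_+^n$.

*Proof:* A power of a metric with exponent in $(0,1]$ is a metric. For sufficiency we therefore need only the triangle inequality for $\kappa=\kappa_s$. Let $P,Q,R\in\mathbb R_+^n$ be distinct and put

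$$d_1=\eta_s(P,R)^{\kappa_s},\qquad d_2=\eta_s(R,Q)^{\kappa_s}.$$

Fix $a,b>0$. For $0<t<1$ let $c=\bar ta+tb$ and

$$N_1=\frac{K(a,c)}{K(a,b)},\qquad N_2=\frac{K(c,b)}{K(a,b)}.$$

By (4) and Theorem 2,

$$\frac{G_{a,b}(P,Q)}{K(a,b)}\le\frac{N_1}{t^{\gamma}}\,d_1^{1/\kappa_s}+\frac{N_2}{\bar t^{\,\gamma}}\,d_2^{1/\kappa_s}.\tag{16}$$

It suffices to find $t$ for which the right hand side is at most $(d_1+d_2)^{1/\kappa_s}$.

As $c$ lies between $a$ and $b$, the input distributions belonging to $(a,c)$ and $(c,b)$ are at least as close to uniform as the one belonging to $(a,b)$. The symmetric function $\alpha^k+\beta^k$ is convex for $k\ge1$ and concave for $k\le1$. Hence $N_1,N_2\le1$ when $s\ge2$, whereas $1\le N_1,N_2\le2$ when $s<2$.

For $s\ge2$ we have $\gamma=s-1$ and $1/\kappa_s=s$, and the choice $t=d_1/(d_1+d_2)$ gives the required bound.

Now let $1<s<2$, so that $0<k<1$, $\gamma=1$ and $1/\kappa_s=1+1/k$. Put $v_1=(t/N_1)^k$ and $v_2=(\bar t/N_2)^k$. We claim that

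$$v_1+v_2\ge\frac{t^k}{N_1}+\frac{\bar t^{\,k}}{N_2}\ge1.\tag{17}$$

The first inequality holds because $N_j\ge1$. The second is clear when $a=b$, so by symmetry let $a<b$. It is then equivalent to

$$F(a,c)+F(c,b)\ge F(a,b),$$

where

$$F(a,b)=\frac{(b-a)^k}{K(a,b)}=(b^k-a^k)\,\psi\Big(\frac{a^2}{b^2}\Big),\qquad\psi(x)=\frac{(1-x)^k}{1-x^k}.$$

The function $\psi$ increases on $(0,1)$, because

$$\frac{\psi'(x)}{\psi(x)}=\frac{k\,(x^{k-1}-1)}{(1-x)(1-x^k)}>0.$$

Both $a/c$ and $c/b$ exceed $a/b$. Therefore

$$F(a,c)+F(c,b)\ge\big((c^k-a^k)+(b^k-c^k)\big)\,\psi(a^2/b^2)=F(a,b),$$

which proves (17).

The ratio $v_1/v_2$ is continuous in $t$, with limits $0$ and $\infty$ at the endpoints. Choose $t$ with $v_1/v_2=d_1/d_2$. By (17), $v_j\ge d_j/(d_1+d_2)$. The right hand side of (16) is then

$$v_1^{-1/k}d_1^{1+1/k}+v_2^{-1/k}d_2^{1+1/k}\le(d_1+d_2)^{1+1/k}.$$

This proves sufficiency.

For necessity, assume that $\eta_s^\kappa$ is a metric. Distributions supported by two letters will be enough.

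First divide the segment from $(\frac14,\frac34)$ to $(\frac34,\frac14)$ into $m$ equal parts. By (3), consecutive points have $\eta_s=O(m^{-s})$, uniformly. The distance between the endpoints is thus $O(m^{1-s\kappa})$, which forces $\kappa\le1/s$.

Next take $P=(1,0)$, $R=(1-\varepsilon,\varepsilon)$ and $Q=(\frac12,\frac12)$ with $\varepsilon$ small. By (5), $\eta_s(P,Q)=\frac12$ and $\eta_s(P,R)=\varepsilon$. With $d=\frac12-\varepsilon$ and $\lambda=\beta/\alpha$, the expression in (3) for the pair $(R,Q)$ is

$$\frac{d}{1+\lambda^k}\left[\Big(\frac{d\lambda}{\varepsilon+\lambda/2}\Big)^k+\Big(\frac{d\lambda}{1-\varepsilon+\lambda/2}\Big)^k\right]\le\frac12\cdot\frac{(1+2\varepsilon/\lambda)^{-k}+2^{-k}\lambda^k}{1+\lambda^k}.$$

Put $\xi=\varepsilon^{1-1/s}$ and assume $\xi\le\frac12$. The last fraction is a weighted mean of $(1+2\varepsilon/\lambda)^{-k}$ and $2^{-k}$. For $\lambda\le\varepsilon^{1/s}$ it is at most $(1+2\xi)^{-k}$. For $\lambda\ge\varepsilon^{1/s}$ we have $\lambda^k\ge\xi$, and it is at most $(1+2^{-k}\xi)/(1+\xi)$.

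Hence $\eta_s(R,Q)\le\frac12(1-c_0\xi)$ with a constant $c_0>0$ depending only on $s$. The triangle inequality gives

$$2^{-\kappa}\le\varepsilon^{\kappa}+2^{-\kappa}\big(1-c_0\,\varepsilon^{1-1/s}\big)^{\kappa}.$$

Letting $\varepsilon\to0$, we conclude that $\kappa\le1-1/s$. ∎

By (2), for every finite channel $W$ the number $\eta_s(W)^{\kappa_s}$ is the diameter of the set of rows in the metric $\eta_s^{\kappa_s}$. This extends Dobrushin's description [6] of the contraction coefficient of $V$ as a diameter.

## V. Refinements for information divergence

For $s=2$ the triangle inequality on the cone $\mathbb R_+^n$ contains more information than its restriction to distributions. We extract this information by rescaling the three distributions.

**Theorem 4:** The contraction angle $\theta=\arcsin\sqrt\eta$ is a metric on the distributions over $n$ letters.

If $n\ge3$, three numbers $\theta_1,\theta_2,\theta_3\in[0,\frac\pi2]$ are the pairwise contraction angles of three distributions if and only if each of them is at most the sum of the other two.

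*Proof:* Let $P,Q$ be distributions and $u,v>0$. Put $m=\alpha u^2+\beta v^2$ and $\alpha'=\alpha u^2/m$. By (6),

$$G_{a,b}(u^2P,v^2Q)=u^2+v^2-m-\frac{u^2v^2}{m}\,Z_{\alpha'}(P,Q).$$

The map $\alpha\mapsto\alpha'$ is a bijection of $(0,1)$, and $uv/m=\alpha'v/u+(1-\alpha')u/v$. Renaming the parameter, we obtain

$$\eta(u^2P,v^2Q)=u^2+v^2-uv\inf_{0<\alpha<1}\Big(\frac1{T_\alpha}+T_\alpha Z_\alpha(P,Q)\Big),\tag{18}$$

where $T_\alpha=\alpha v/u+\beta u/v$. By (7), the expression in the bracket is at least $2\sqrt{Z_\alpha}\ge2\cos\theta(P,Q)$. In complex notation,

$$\sqrt{\eta(u^2P,v^2Q)}\le\big|u-v\,e^{\mathrm i\theta(P,Q)}\big|.\tag{19}$$

Put $\theta_1=\theta(P,R)$, $\theta_2=\theta(R,Q)$ and $\varphi=\theta_1+\theta_2$. Suppose that $\varphi<\theta(P,Q)$. Then $\varphi<\frac\pi2$, and by (7) there is an $\alpha$ with $Z_\alpha(P,Q)<\cos^2\varphi$. For this $\alpha$, $T_\alpha$ equals 1 at $u=v$ and tends to infinity with $u/v$. We may therefore choose $u,v$ with $T_\alpha=1/\cos\varphi$. The bracket in (18) is then smaller than $2\cos\varphi$, so

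$$\sqrt{\eta(u^2P,v^2Q)}>|u-ve^{\mathrm i\varphi}|.\tag{20}$$

The segment from $u$ to $ve^{\mathrm i\varphi}$ contains a point $we^{\mathrm i\theta_1}$ with $w>0$. Apply Theorem 3, with $s=2$, to $u^2P$, $w^2R$ and $v^2Q$, and then use (19) twice:

$$\sqrt{\eta(u^2P,v^2Q)}\le|u-we^{\mathrm i\theta_1}|+|we^{\mathrm i\theta_1}-ve^{\mathrm i\varphi}|=|u-ve^{\mathrm i\varphi}|.$$

This contradicts (20). Thus $\theta$ is a metric.

Conversely, let $\theta_1,\theta_2,\theta_3\in[0,\frac\pi2]$ satisfy the triangle inequalities, with $\theta_3$ the largest. Then $\theta_3-\theta_1\le\theta_2\le\theta_3$. For $0\le y\le1$ consider

$$P=(1,0,0),\quad R=(\cos^2\theta_1,\ \sin^2\theta_1,\ 0),\quad Q_y=(\cos^2\theta_3,\ y\sin^2\theta_3,\ \bar y\sin^2\theta_3).$$

By (8), $\theta(P,R)=\theta_1$, $\theta(P,Q_y)=\theta_3$ for every $y$, and $\theta(R,Q_0)=\theta_3$. By (9), $\theta(R,Q_1)=\theta_3-\theta_1$. The triangle inequality and (5) show that $\theta(R,Q_y)$ is continuous in $y$. Hence it takes the value $\theta_2$. ∎

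For a finite channel $W$ put $\Theta(W)=\arcsin\sqrt{\eta(W)}$. Here $\eta(W)$ is the best constant in $D(\Pi W\|\Pi'W)\le\eta(W)\,D(\Pi\|\Pi')$.

**Theorem 5:** (i) Let $W$ and $W'$ be finite channels with the same alphabets, and let $\varepsilon=\max_x\frac12V(W_x,W'_x)$. Then

$$|\Theta(W)-\Theta(W')|\le2\max_x\theta(W_x,W'_x)\le2\arcsin\sqrt\varepsilon.\tag{21}$$

For every $\varepsilon\in[0,\frac12]$ there are channels with equality throughout.

(ii) Let the input alphabet be the vertex set of a finite connected graph, and attach a number $\varepsilon_{xy}\in[0,1]$ to each edge. Let $\delta$ be the diameter of the graph when the edges have lengths $\arcsin\sqrt{\varepsilon_{xy}}$. Among all channels with $\eta(W_x,W_y)\le\varepsilon_{xy}$ on every edge,

$$\max\eta(W)=\sin^2\min\big(\delta,\tfrac\pi2\big),\tag{22}$$

and the maximum is attained with two output letters.

*Proof:* By (2), $\Theta(W)$ is the $\theta$-diameter of the set of rows. Theorem 4 and (5) therefore give (21) and the upper bound in (22).

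For equality in (21), put $\varphi=\arcsin\sqrt\varepsilon$. Let $W$ have rows $B_0,B_{\pi/2}$, let $W'$ have rows $B_\varphi,B_{\pi/2-\varphi}$, and use (9).

For equality in (22), let $\rho$ be the path distance in the graph and let $x_0$ be one end of a pair at distance $\delta$. Take $W_x=B_{\varphi(x)}$ with $\varphi(x)=\min(\rho(x_0,x),\frac\pi2)$. By (9) the edge constraints hold and $\Theta(W)=\min(\delta,\frac\pi2)$. ∎

For example, suppose that the inputs are the binary words of length $m$ and that words differing in one place have $\eta(W_x,W_y)\le\varepsilon$. This condition guarantees $\eta(W)<1$ if and only if $\varepsilon<\sin^2(\pi/2m)$.

## VI. Discussion

The metric property of $\sqrt\Delta$ is found in Le Cam [10], and that of $(\Delta^{(s)})^{1/s}$ is due to Kafka, Österreicher and Vincze [9]. These results concern the single term $\alpha=\frac12$ in (3), which equals $\frac12\Delta^{(s)}$. For $s=2$ the other terms are, up to a factor, the divergences of Györfi and Vajda [7]. Optimization over the input in search of a metric occurs in Chen, Chen and Rao [3], who treat capacity and prove that its power $1/e$ is a metric. We have not found the corresponding question for contraction coefficients in the literature.

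Theorem 3 cannot be proved with $\alpha$ held fixed. Take $P=(1,0)$, $R=(\frac34,\frac14)$ and $Q=(\frac12,\frac12)$, and let $\beta\to0$. The terms in (3) for $(P,Q)$, $(P,R)$ and $(R,Q)$ tend to $\frac12$, $\frac14$ and $0$. So any given power violates the triangle inequality once $\beta$ is small. This is why Theorem 2 uses three different input distributions.

The closest earlier result on $\eta$ known to us is the estimate of Polyanskiy and Wu [13, Appendix B], which we quote in the form given in [12]:

$$h^2\le\eta\le2h^2-h^4,\qquad h^2=\tfrac12\sum_i(\sqrt{p_i}-\sqrt{q_i})^2.$$

Since $\arccos(1-h^2)$ is a metric, it yields

$$\theta(P,Q)\le\arccos\big(1-\eta(P,R)\big)+\arccos\big(1-\eta(R,Q)\big).$$

As $\eta\to0$, $\arccos(1-\eta)$ is asymptotic to $\sqrt2\,\arcsin\sqrt\eta$. Theorem 4 removes this loss, and its second part shows that no further improvement is possible. Theorems 4 and 5 apply to every divergence whose contraction coefficient is $\eta$. This includes the $f$-divergences with non-affine operator convex $f$ [4] and the Rényi divergences of orders in $(0,1)$ [15].

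The conjugate exponent $s'=s/(s-1)$ in $\kappa_s=\min(1/s,1/s')$ also appears in a dual description:

$$\eta_s(P,Q)^{1/s}=\sup_f\frac{\big|\sum_i(p_i-q_i)f_i\big|}{\|f\|_{L^{s'}(P)}+\|f\|_{L^{s'}(Q)}}.\tag{23}$$

To see this, denote the two norms by $x$ and $y$. By duality, the $s$-th root of the sum in (3) is the supremum of $|\sum(p_i-q_i)f_i|/(\alpha x^{s'}+\beta y^{s'})^{1/s'}$. By Hölder's inequality and its case of equality,

$$\inf_\alpha\,(\alpha x^{s'}+\beta y^{s'})^{1/s'}(\alpha^{-k}+\beta^{-k})^{1/s}=x+y,$$

and (23) follows.

For vectors with a single coordinate, (23) equals $|p-q|/(p^{1/s'}+q^{1/s'})$. This is one of the relative distances studied by Hästö [8], whose results show that it is a metric exactly when $s\ge2$. Theorem 3 extends this scalar statement to vectors and supplies the best exponent below the threshold.

For $s=2$ and distributions $P,Q$, we may add a constant to $f$ in (23) and optimize over it. This shows that $\tan\theta(P,Q)$ is the supremum, over all statistics, of the difference of the two means divided by the sum of the two standard deviations. The same ratio governs Nishiyama's lower bound for Hellinger distance [11]. The planar argument in the proof of Theorem 4 is adapted from the standard relation between a Euclidean cone and its base, cf. [2].

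In [14] it is shown, following a remark of Christensen, that $\sqrt\Delta$ is isometric to a subset of Hilbert space. For $n\ge4$ this is false for $\sqrt\eta$, so our triangle inequalities cannot come from negative definiteness of $\eta$. Let $U_{ij}$ be uniform on $\{i,j\}$. By (8), the cycle $U_{12},U_{23},U_{34},U_{41}$ has $\eta=\frac12$ on its sides and $\eta=1$ on its diagonals. In Hilbert space these points would form a square, and every $X$ would satisfy

$$\eta(X,U_{12})+\eta(X,U_{34})=\eta(X,U_{23})+\eta(X,U_{41}).$$

For $X=(\frac45,\frac15,0,0)$, (8) and (9) give $\frac1{10}+1$ on the left and $\frac45+\frac12$ on the right.

Finally, Theorems 1 and 2 were proved one coordinate at a time. Replacing sums by integrals of densities with respect to $P+Q+R$, one obtains the triangle inequalities of Theorems 3 and 4 on any measurable output space. For $s\ne2$ we have found the best exponent but not the exact range of the three coefficients of a triple, and we leave that problem open.
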